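\documentclass[a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof and a Clarification of the Class~Ia Index Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In index coding, a source broadcasts $n$ messages to receivers that have side information, and the size $MAIS$ of a largest acyclic induced subgraph of the side-information graph bounds the rate from below. Choudhary, Gummadi and Krishnan stated that if $MAIS=n-3$ and an associated three-unicast network is of ``Class Ia'', then a binary linear code meets this bound. Their proof goes through 28 network configurations. We replace the enumeration by a signed tiling of the off-diagonal cells of a $3\times3$ matrix with single cells and at most two dominoes. Class Ia is defined by a disjointness condition on a selection of paths, and the definition leaves open how the selection is quantified. We prove the theorem, over every finite field, when the condition holds for every selection. We also prove it when the condition holds for one selection whose cycles cannot all be destroyed by deleting two vertices. Examples with six and seven messages show that the theorem is false if the condition is merely required of some selection.
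\end{abstract}

\section{Introduction}
The index coding problem of Birk and Kol \cite{BiK} asks how few broadcast transmissions suffice when the receivers already know some of the messages. In its single-unicast form it is described by a directed graph $G$ on $n$ vertices. Receiver $v$ wants a symbol $x_v$ of a finite field $\mathbb F$, and it knows $x_a$ for each $a$ in the set $S(v)$ of in-neighbours of $v$. A \emph{scalar linear index code} of length $l$ is a linear map $\mathbb F^n\to\mathbb F^l$ whose value, together with the side information, lets every receiver find its symbol.

Let $\tau(G)$ be the least number of vertices whose deletion makes $G$ acyclic. Bar-Yossef, Birk, Jayram and Kol \cite{BBJK} proved that every index code, linear or not, needs at least
\begin{equation}\label{mais}
MAIS=n-\tau(G)
\end{equation}
transmissions per message symbol. Ong \cite{Ong} showed that binary linear codes attain (\ref{mais}) whenever $\tau(G)\le2$. For $\tau(G)=3$, Choudhary, Gummadi and Krishnan associate a three-unicast network with $G$. Their main theorem \cite[Theorem~5]{CGK} says that if this network is of \emph{Class Ia}, then it has a feasible binary network code and $G$ has a binary linear index code of length $n-3$.

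Theirs is the only proof that we know of. It lists 28 configurations, reduces 26 of them in two stages to eight, and gives a code for each of the eight. The other two configurations are dealt with by a claim whose proof is omitted. Matroid duality then yields the index code.

In this paper one formula covers all the configurations. The sum of the three messages is sent through a bottleneck vertex, which gives the all-ones transfer matrix. Each path that bypasses the bottleneck can subtract a single cell or a domino from this matrix, and at most two dominoes occur. Either these pieces clear all the off-diagonal entries, or two vertices meet every cycle.

The statement also needs a clarification. Class Ia is defined by a condition on a selection $H$ of paths, and \cite{CGK} does not say whether every selection or only some selection must satisfy it. Theorem~\ref{main} proves the result for the reading ``every''. It also proves it for the reading ``some'' provided that $\tau(H)=3$, which is what \cite{CGK} asks of a \emph{legitimate} configuration. Without this proviso the reading ``some'' makes the statement false (Proposition~\ref{examples}).

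Several ingredients come from earlier work. The network, its skeleton and its crosspaths are those of \cite{CGK}, and Proposition~\ref{cut} extends the observation made there that two vertex deletions break all cycles of the two remaining configurations. Lemma~\ref{duality} is one direction of the duality in \cite{Maz,ShD,CGK}, written with the transfer matrices and path gains of \cite{KoM,SuT}. Labelling vertices by the sources and sinks that they serve is a device of Ramamoorthy and Langberg \cite{RaL} for sum-networks. In that setting, Shenvi and Dey \cite{SDey} found a similar two-edge obstruction and a similar failure over $\mathbb F_2$. Cancelling the unwanted terms of a sum along paths also underlies the interlinked-cycle codes of \cite{TOJ}.

Section~\ref{secnet} passes from network codes to index codes, and Section~\ref{secclass} describes the networks under study. Section~\ref{secmain} states and proves the theorem. Section~\ref{secex}, which the proof does not use, contains the counterexamples.

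\subsection{Notations and Terminology}
Paths and cycles are directed, and $a\xrightarrow{P}b$ is the part of a path $P$ from $a$ to $b$. In an acyclic graph, a concatenation of paths is again a path. We write $[3]=\{1,2,3\}$. A \emph{cell} is an element of $[3]\times[3]$, and a set of cells is identified with its $0/1$ matrix. The matrix of the single cell $(i,j)$ is $E_{ij}$, the identity matrix is $I$, and the all-ones matrix is $J$.

\section{From Network Codes to Index Codes}\label{secnet}
From now on $\tau(G)=3$, and $1,2,3$ are vertices whose deletion makes $G$ acyclic. Split each $i\in[3]$ into a source $s_i$, which keeps the outgoing edges of $i$, and a sink $t_i$, which keeps the incoming edges. The result is an acyclic network $N$, in which $t_i$ demands the message of $s_i$. The network $G_{NC}$ of \cite{CGK} is $N$ with each vertex stretched into an edge of unit capacity. A code on $N$ in which each vertex holds one symbol is therefore a network code on $G_{NC}$. It is \emph{feasible} if all three demands are met.

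For a subgraph $K$ of $N$, we compute $\tau(K)$ after identifying each $s_i$ with $t_i$ again.

Give each edge $(a,v)$ a weight $c_{av}\in\mathbb F$. The \emph{transfer matrix} $M$ has as its $(i,j)$ entry the sum, over all paths from $s_i$ to $t_j$, of the product of the weights on the path.

\begin{lemma}\label{duality}
If some weights give $M=I$, then $G_{NC}$ has a feasible scalar linear network code over $\mathbb F$, and $G$ has a scalar linear index code of length $n-3$ over $\mathbb F$.
\end{lemma}
\begin{IEEEproof}
Put arbitrary symbols $\xi_{s_i}$ at the sources, and let every other vertex $v$ compute $\xi_v=\sum_a c_{av}\xi_a$. Then $\xi_{t_j}=\sum_iM_{ij}\xi_{s_i}=\xi_{s_j}$, so this network code is feasible.

Define $L:\mathbb F^n\to\mathbb F^n$ by $(Lx)_v=x_v-\sum_{a\in S(v)}c_{av}x_a$. Each $\xi$ above, read as a vector on the vertices of $G$, lies in the kernel of $L$. So $L$ has rank at most $n-3$, and $Lx$ can be broadcast with $n-3$ symbols. Receiver $v$ finds $x_v$ from $(Lx)_v$.
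\end{IEEEproof}

\section{Class I and Class Ia Networks}\label{secclass}
An \emph{$i$-unipath} is a path from $s_i$ to $t_i$. One exists for each $i\in[3]$, because deleting the other two vertices of $[3]$ leaves a cycle in $G$. The network is of \emph{Class I} if some vertex $z$ lies on every unipath. We assume this and fix $z$. As in \cite{CGK}, the paths selected below are taken to intersect contiguously.

A \emph{skeleton} consists of an $i$-unipath $P^i$ for each $i\in[3]$, such that any two of them intersect in a common subpath. Equivalently, it is a tree leading from the three sources into $z$, followed by a tree leading from $z$ to the three sinks. In particular, skeletons exist. Call the skeleton vertices before $z$ \emph{upper} and those after $z$ \emph{lower}. Since $N$ is acyclic, no path leads from a lower vertex to an upper one.

The \emph{label} of a skeleton vertex $v$ is
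\[
\ell(v)=\{i\in[3]:v\in P^i\}.
\]
Along each $P^i$, labels can only grow before $z$ and only shrink after $z$. Any two $2$-element subsets of $[3]$ share an index. Hence \emph{at most one $2$-element label occurs on upper vertices, and at most one occurs on lower vertices}.

For $i\ne j$, an \emph{$ij$-crosspath} of the skeleton is a path from $s_i$ to $t_j$ that avoids $P^i\cap P^j$ and meets each of $P^i$ and $P^j$ in a common subpath.\footnote{In \cite{CGK} a crosspath is also part of a cycle of $G$. This is automatic: it closes up with any $ji$-crosspath, since a common vertex of the two would give a unipath avoiding $z$.} It thus has the form
\[
s_i\xrightarrow{P^i}p\xrightarrow{B}q\xrightarrow{P^j}t_j,
\]
where $p$ is upper, $q$ is lower, and no interior vertex of $B$ lies on $P^i\cup P^j$. We call $B$ its \emph{bridge}. Different crosspaths may have the same bridge.

\begin{definition}
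A \emph{selection} $H$ is a skeleton together with at least one $ij$-crosspath for each of the six pairs $i\neq j$. It is \emph{clean} if no interior vertex of a bridge lies on the skeleton or on a different bridge.
\end{definition}

The Class Ia condition of \cite{CGK} requires each $ij$-crosspath of $H$ to meet the other paths of $H$ only on $P^i$ before $P^i\cap P^j$ and on $P^j$ after $P^i\cap P^j$. A selection satisfying this condition is clean. Conversely, a selection whose bridges are all single edges satisfies it.

\section{Optimal Codes from Clean Selections}\label{secmain}
\begin{theorem}\label{main}
Let $\tau(G)=3$ and let $N$ be of Class I. Suppose that either
\begin{enumerate}
\item[(a)] some clean selection $H$ has $\tau(H)=3$, or
\item[(b)] every selection is clean.
\end{enumerate}
Then over every finite field, and in particular over $\mathbb F_2$, the network $G_{NC}$ has a feasible scalar linear network code, and $G$ has an optimal scalar linear index code of length $n-3$.
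\end{theorem}

Proposition~\ref{tiling} constructs the code outside one exceptional situation, and Proposition~\ref{cut} serves to rule that situation out.

\subsection{Tiling the transfer matrix}
Let $H$ be a clean selection. The \emph{tile} of a bridge $B$ from $p$ to $q$ is the set of cells
\[
T_B=\ell(p)\times\ell(q).
\]
A source-to-sink path in $H$ either stays in the skeleton or crosses exactly one bridge and avoids $z$. For every cell $(i,j)$, exactly one path from $s_i$ to $t_j$ stays in the skeleton. Exactly one crosses $B$ if $(i,j)\in T_B$, and none does otherwise.

Give the first edge of each bridge $B$ a weight $-\lambda_B$, the other edges of $H$ weight $1$, and the edges outside $H$ weight $0$. Counting paths, we obtain
\begin{equation}\label{transfer}
M=J-\sum_B\lambda_BT_B .
\end{equation}
So it suffices to write $J-I$ as a linear combination of tiles.

No tile contains a diagonal cell, because no unipath avoids $z$. Every off-diagonal cell lies in a tile, because $H$ has crosspaths for all six pairs. Since $\ell(p)$ and $\ell(q)$ are disjoint, a tile is a single cell, a vertical domino $\{i,j\}\times\{k\}$, or a horizontal domino $\{i\}\times\{j,k\}$, where $\{i,j,k\}=[3]$. By the property of $2$-element labels, at most one domino of each kind occurs.

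Call $H$ \emph{exceptional} if, after renumbering the three source--sink pairs, the tiles containing a cell above the diagonal are exactly
\[
V=\begin{pmatrix}0&0&1\\0&0&1\\0&0&0\end{pmatrix}
\quad\text{and}\quad
W=\begin{pmatrix}0&1&1\\0&0&0\\0&0&0\end{pmatrix}.
\]

\begin{proposition}\label{tiling}
If a clean selection is not exceptional, then some weights in $\{0,1,-1\}$ give $M=I$.
\end{proposition}
\begin{IEEEproof}
An off-diagonal cell that lies in no domino is itself a tile. By (\ref{transfer}), it remains to write the union of the dominoes as a signed sum of tiles. This is immediate unless two dominoes overlap. If they do, renumber so that their common cell is $(1,3)$. They are then $V$ and $W$. As the selection is not exceptional, one of $E_{12},E_{23},E_{13}$ is also a tile, and
\[
V\cup W=V+E_{12}=W+E_{23}=V+W-E_{13}
\]
provides the required expression.
\end{IEEEproof}

\subsection{Exceptional selections}
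For an exceptional selection, let $u$ be the first vertex of $P^1\cap P^2$ and let $w$ be the last vertex of $P^2\cap P^3$. Since $V$ and $W$ are tiles, $u$ is upper with label $\{1,2\}$, and $w$ is lower with label $\{2,3\}$. Reversing all edges and exchanging the indices $1$ and $3$ interchanges the roles of $(V,u)$ and $(W,w)$.

\begin{proposition}\label{cut}
Let $H$ be exceptional, and let $H\subseteq K\subseteq N$. Then $\tau(K)\le2$ if the following hold.
\begin{enumerate}
\item[(i)] Every path of $K$ from $s_i$ to $t_j$ that avoids $z$ contains a bridge $B$ of $H$ with $(i,j)\in T_B$.
\item[(ii)] Every path of $K$ from $s_1$ or $s_2$ to $z$ contains $u$, and every path of $K$ from $z$ to $t_2$ or $t_3$ contains $w$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The vertices $1,2,3$ cut any cycle into source-to-sink paths, and the index cannot decrease along all of them. So it suffices to show that every path $R$ of $K$ from $s_i$ to $t_j$ with $i\le j$ contains $u$ or $w$.

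If $R$ contains $z$, this follows from (ii), as $i\le2$ or $j\ge2$. Otherwise $i<j$, and by (i) the path $R$ contains a bridge whose tile contains $(i,j)$. This tile is $V$ or $W$, and by symmetry we may take it to be $V$. The bridge then starts at a vertex $p$ of $P^i$ that equals or follows $u$. By (ii), the path $s_i\xrightarrow{R}p\xrightarrow{P^i}z$ contains $u$. Hence $u\in R$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{main}}
By Proposition~\ref{tiling}, Lemma~\ref{duality} and the bound (\ref{mais}), we need only find a clean selection that is not exceptional.

\emph{Case (a).} Suppose that $H$ is exceptional, and take $K=H$. We noted (i) when defining tiles, and (ii) holds because the paths of $H$ from a source to $z$, or from $z$ to a sink, lie in the skeleton. So $\tau(H)\le2$, a contradiction.

\emph{Case (b).} Here we take $K=N$. Consider any skeleton, and any path $R$ from $s_i$ to $t_j$ that avoids $z$. It contains no lower vertex of $P^i$ and no upper vertex of $P^j$, since either would give a unipath avoiding $z$. Let $p$ be its last vertex on $P^i$, and let $q$ be its next vertex on $P^j$. Then
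\[
s_i\xrightarrow{P^i}p\xrightarrow{R}q\xrightarrow{P^j}t_j
\]
is a crosspath whose bridge lies in $R$. Such an $R$ exists whenever $i\ne j$. Indeed, deleting $z$ and the third vertex of $[3]$ leaves a cycle in $G$, and by the Class I property this cycle contains both $i$ and $j$. Thus every skeleton, taken with \emph{all} its crosspaths, is a selection. It is clean by (b), and it satisfies (i).

Let $H$ be the selection obtained in this way from a skeleton with the fewest vertices having $2$-element labels. Suppose that $H$ is exceptional. Since $\tau(N)=3$, condition (ii) must fail. By symmetry, assume that a path $R$ from $s_1$ or $s_2$ to $z$ misses $u$.

Let $r$ be the last vertex of $R$ that precedes $u$ on $P^1$ or $P^2$. Say $r\in P^a$, where $\{a,b\}=\{1,2\}$. Reroute $P^a$ so that from $r$ it follows $R$ to the next skeleton vertex, and from there follows the old skeleton to $z$. This gives a new skeleton with the same $P^b$, the same $P^3$ and the same lower tree, in which $P^a$ joins $P^b$ later than $u$.

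Since $V$ is a tile of $H$, some path $Q$ from $u$ to $t_3$ avoids $z$. Prefix $Q$ with the old paths from $s_1$ and from $s_2$ to $u$, and apply (i) for the new skeleton to the two resulting paths. Both bridges must start at the last upper vertex of $Q$, whose new label is therefore $\{1,2\}$. So $P^a$ still joins $P^b$ before $P^3$ does. In both skeletons, the upper vertices with $2$-element labels form the stretch of $P^b$ between these two junctions, and this stretch has become shorter. That contradicts the choice of $H$. \hfill$\blacksquare$

\section{Counterexamples to the Weaker Readings}\label{secex}
Condition (b) ranges over all skeletons and over all choices of crosspaths. Neither ``all'' can be replaced by ``some'', and so the requirement $\tau(H)=3$ in (a) cannot be dropped. Define graphs $G_6$ and $G_7$ by their side-information sets:
\[
\begin{array}{c|c|c}
v&S(v)\text{ in }G_6&S(v)\text{ in }G_7\\\hline
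1&2,3,z&2,3,z\\
2&3,z,w&y,w\\
3&u,w&u,w\\
u&1,2&1,2\\
z&2,3,u&u,y\\
w&1,z&1,z\\
y&\text{(absent)}&1,3
\end{array}
\]

\begin{proposition}\label{examples}
Both graphs have $\tau=3$ and Class I networks. For $G_6$, some skeleton satisfies the Class Ia condition with every choice of crosspaths. For $G_7$, every skeleton satisfies it with some choice of crosspaths. Neither graph has a binary scalar linear index code of length $n-3$.
\end{proposition}
\begin{IEEEproof}
We write paths and cycles as strings of vertices.

\emph{The value of $\tau$.} Deleting $1,2,3$ makes both graphs acyclic. In $G_6$, a set meeting all cycles contains a vertex of the cycle $2z$. The cycles $1uz$, $1u3$, $3zw$ avoid $2$ and have no common vertex. The cycles $1w2$, $1w3$, $2u3$ avoid $z$ and have no common vertex. So $\tau(G_6)=3$. In $G_7$, two vertices meeting the cycles $1uz$, $1w3$, $1y2$ must include $1$. The cycles $2uzw$, $3yzw$, $2u3y$ avoid $1$ and have no common vertex. So $\tau(G_7)=3$.

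\emph{The selections.} For $G_6$, the source-to-sink paths avoiding $z$ are
\[
s_1wt_2,\ s_1wt_3,\ s_1ut_3,\ s_2ut_3,\ s_2t_1,\ s_3t_1,\ s_3t_2 .
\]
For $G_7$, the last of these is replaced by $s_3yt_2$ and $s_1yt_2$. None is a unipath, so both networks are of Class I.

For $G_6$, take the skeleton $s_1uzt_1$, $s_2uzwt_2$, $s_3zwt_3$. The bridge of every crosspath is a single edge. For $G_7$ there are two skeletons, exchanged by the automorphism $2\leftrightarrow3$, $u\leftrightarrow y$. One is $s_1uzt_1$, $s_2uzwt_2$, $s_3yzwt_3$. Its crosspaths other than $s_1yt_2$ cover all six pairs, and their bridges are single edges.

\emph{No binary code.} Suppose that a code of length $n-3$ exists, and regard each $x_v$ as a linear form on its kernel, which has dimension at least $3$. Receiver $v$ cannot distinguish zero from a kernel vector that vanishes on $S(v)$. Hence $x_v$ lies in the span of $\{x_a:a\in S(v)\}$. It follows that $x_1,x_2,x_3$ span all the forms, and so they are independent.

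By the table, each of $x_1,x_2,x_3$ lies in the span of $x_z$ and the other two. Over $\mathbb F_2$ this forces $x_z=x_1+x_2+x_3$. Receiver $3$ needs $x_w$ to involve $x_3$, so $x_w\in\{x_z,\,x_2+x_3\}$, and it then needs $x_u=x_w+x_3$.

In $G_6$, receiver $2$ rules out $x_w=x_z$. Thus $x_u=x_2$, and receiver $z$ cannot decode. In $G_7$, receiver $2$ needs $x_y=x_w+x_2$. Then none of $x_u$, $x_y$ and $x_u+x_y=x_2+x_3$ equals $x_z$, and again receiver $z$ cannot decode.
\end{IEEEproof}

The dependencies in $G_7$ are those of the non-Fano matroid, whose use in network coding is due to Dougherty, Freiling and Zeger \cite{DFZ}.

\section{Discussion}
For a clean selection with $\tau(H)=3$, the configuration analysis of \cite{CGK} comes down to formula (\ref{transfer}) and the question of whether two dominoes overlap. The exceptional selections correspond to Configurations 10 and 12 of Style B, for which \cite{CGK} asserts without proof that further crosspaths lead back to a solved configuration. Case (b) of Theorem~\ref{main} closes this gap when every selection is clean. In general the step fails: in $G_6$ the edges that raise $\tau$ to $3$ create no new crosspath, and in $G_7$ the new crosspath runs through the third unipath. We have not determined whether one clean selection, with no condition on $\tau(H)$, always gives a code of length $n-3$ over some larger field.

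\end{document}
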